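# Minimal penalties for multi-species distribution modeling using conditional mixtures of regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Species archetype models are finite mixtures of logistic regressions that cluster $s$ species, recorded at $n$ sites, by their response to $p$ covariates. Hui, Warton and Foster [*Ann. Appl. Stat.* **9** (2015) 866–882] asked whether any information criterion is valid for these models, and whether its penalty per parameter should be $\log s$, $\log n$ or something else. We address this question for fixed $p$ and a bounded number of archetypes. With the usual likelihood, in which an intercept is maximized for each species, no penalty is consistent over all communities of rare species. We therefore condition on the species totals. Suppose the true linear predictors are bounded, no species occupies more than half of the sites, and archetype is independent of prevalence. We prove that a surplus archetype with $d$ unrestricted coefficients then gains at most $\lfloor d/2\rfloor\log n$ in log-likelihood, up to a remainder that is doubly logarithmic in $n$, $s$ and a condition number of the design. The leading constant is attained. Under identifiability and growth conditions, the penalty $\log n$ recovers the number of archetypes and the covariates in each. No smaller multiple of $\log n$ does so for every $p$, and $\log s$ can fail. For arbitrary species intercepts, a stratified criterion with a slightly larger penalty is consistent under similar conditions.

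## 1. Introduction

Most species in a community survey are seen too rarely to be modeled one at a time. Species archetype models, or SAMs, pool information by grouping species into a few classes that share a regression on the environment, while each species keeps its own intercept [Dunstan, Foster and Darnell (2011), Dunstan et al. (2013)]. The ecological conclusions rest on how many archetypes are selected and which covariates enter each.

Hui, Warton and Foster (2015) introduced two grouped penalties, MIXGL1 and MIXGL2, for selecting the covariates. In fitting SAMs they chose the tuning parameters and the number of archetypes by BIC. They used $\log s$ in place of $\log n$, because species are the units being clustered. Their theory concerns ordinary mixtures of regressions with a known number of components. They left open whether any information criterion is valid, and what its penalty should be for a SAM.

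In this article, we show that the answer depends on the geometry of the sites. A surplus archetype can concentrate on any small set of sites that a hyperplane separates from the rest, and so fit the rare species found there. The number of such sets is controlled by $n$.

Our main result is that, once the intercepts are removed by conditioning on the species totals, the logarithm of this number bounds the gain from a surplus archetype to leading order. The bound holds in finite samples and places no restriction on the fitted coefficients or mixing proportions. It requires bounded true linear predictors and totals of at most $n/2$, and its constants depend on $p$ and on an upper bound for the number of archetypes.

When archetype is independent of prevalence, and under identifiability and growth conditions, it follows that the critical penalty per parameter over all designs is
$$
\frac{2\lfloor p/2\rfloor}{2\lfloor p/2\rfloor+1}\,\log n .
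$$
Thus $\log n$ is sufficient, with a margin that vanishes as $p$ increases. For arbitrary intercepts we prove consistency with a slightly larger penalty. We also show that some change of likelihood is needed: with jointly maximized intercepts, every penalty fails for some community of rare species.

The closest earlier work is on order selection for independent, identically distributed observations. Keribin (2000) proved consistency of BIC on compact parameter spaces, and Nguyen and Nguyen (2025) weakened her smoothness conditions at the cost of a larger penalty. Gassiat and van Handel (2013) found minimal penalties of iterated logarithm order for location mixtures with bounded parameters. Hao and Kasahara (2025) treat panel data, with a penalty based on the number of units. Khalili et al. (2026) select variables in overspecified mixtures of regressions on a compact parameter space. Compactness excludes the narrow archetypes that matter here, and Hartigan (1985) showed that mixture likelihood ratios can diverge without it.

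For a single logistic regression with $d\ge3$ parameters, Chardon, Pathak and Zhivotovskiy (2026) showed that the worst-case log-likelihood ratio has order $d\log(en/d)$. Our sharpness example uses the same device as theirs, a polynomial design with few presences. Deciding the validity of BIC requires, in addition, the leading constant and a bound for mixtures that loses no multiple of $\log s$.

## 2. Species archetype models

Let $x_1,\dots,x_n\in\mathbb R^p$ be the rows of the design matrix $X$. In a SAM, species $j$ has a label $z_j$, equal to $k$ with probability $\pi_k$. Given the labels, it is present at site $i$ with log-odds $\alpha_j+x_i'\beta_{z_j}$, independently over $i$ and $j$. Let $A_j$ be the set of sites it occupies and $m_j=|A_j|$ its total. Writing $P_{\alpha,\beta}$ for the law of the occupied set, the usual log-likelihood with the intercepts maximized out is
$$
\ell^{\rm joint}(\Psi)=\sum_{j=1}^s\sup_\alpha\log\sum_{k=1}^K\pi_kP_{\alpha,\beta_k}(A_j). \tag{1}
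$$

Given the label and the total, the occupied set has a law that is free of the intercept:
$$
f_m(A;\eta)=\frac{\exp(\sum_{i\in A}\eta_i)}{\sum_{|A'|=m}\exp(\sum_{i\in A'}\eta_i)},\qquad \eta=X\beta .
$$
We also write $f_m(A;\beta)$. Divide the species into $R$ strata, with species $j$ in stratum $a(j)$, and give each stratum its own mixing proportions. The conditional log-likelihood is
$$
\ell(\Psi)=\sum_{j=1}^s\log h_j(A_j;\Psi),\qquad h_j(A;\Psi)=\sum_{k=1}^K\pi_{a(j)k}\,f_{m_j}(A;\beta_k). \tag{2}
$$
Conditioning is the classical remedy for incidental parameters [Neyman and Scott (1948), Andersen (1970)], and mixtures of this form are used in psychometrics [Rost (1990), Frick, Strobl and Zeileis (2015)].

A *fit* $\Psi$ consists of $K\le\bar K$ coefficient vectors $\beta_k\in\mathbb R^p$ and their mixing proportions. Its *pattern* is the unordered list of the supports $S_k$ of the $\beta_k$. The true fit $\Psi^0$ has $K_0\le\bar K$ archetypes. We write $h_j^0=h_j(\cdot\,;\Psi^0)$ and $\operatorname{osc}(\eta)=\max_i\eta_i-\min_i\eta_i$.

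## 3. A new criterion for model selection

**Definition 1.** For a penalty $c_n$, the conditional information criterion is
$$
\mathrm{IC}(\Psi)=-2\ell(\Psi)+c_n\dim(\Psi),\qquad \dim(\Psi)=\sum_{k=1}^K(|S_k|+1).
$$

Two features of the design determine how large $c_n$ needs to be.

**Definition 2.** For a set $S$ of covariates, count the subsets of at most $b$ sites, including the empty set, that a half-space in the coordinates $S$ cuts off from the other sites. Let $N_S(b)$ be the largest count attained under arbitrarily small perturbations of $X$.

Let $\kappa\ge1$ be the largest ratio between the absolute values of two nonzero minors, using the same columns, of the matrix with rows $x_i-x_{i'}$. Put $L=2+\log(ns\kappa)$.

For sites in general position the perturbation has no effect. For every design, the theorem of Clarkson and Shor (1989) gives
$$
N_S(b)\le C_d\,n^{\lfloor d/2\rfloor}b^{\lceil d/2\rceil},\qquad d=|S|,\ b\ge1. \tag{3}
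$$
The number $\kappa$ is unchanged by shifting or rescaling a covariate, and it is at most $p!(2W)^p$ for integer covariates bounded by $W$. Hence $L$ has order $\log n$ when covariates are recorded to $O(\log n)$ digits and $s$ is at most polynomial in $n$.

### 3.1. Finite sample and asymptotic properties

Probabilities in this section are conditional on the totals. We use the following conditions.

**(A)** The $A_j$ are independent. For each stratum $a$ and total $m$, the laws of the $A_j$ with $a(j)=a$ and $m_j=m$ have average $\sum_k\pi^0_{ak}f_m(\cdot\,;\beta_k^0)$.

**(B)** $1\le m_j\le n/2$ for all $j$, and $\operatorname{osc}(X\beta_k^0)\le B$ for all $k$.

Condition (A) holds with $R=1$ when the labels are independent draws from $\pi^0$ given the totals. This is what we mean by archetype being independent of prevalence. In a SAM with arbitrary intercepts, the totals can carry information about the labels. Condition (A) then holds, conditionally on the labels, with one stratum for each distinct total and with $\pi^0_{ak}$ the label frequencies. Species with totals outside the range in (B) can be set aside.

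**Theorem 1 (Overfitting bound).** *Assume* (A) *and* (B). *There is a constant $C_0=C_0(p,\bar K,B)$ such that, for every $t>0$, with probability at least $1-e^{-t}-e^{-L}$ all fits $\Psi$ satisfy*
$$
\ell(\Psi)-\ell(\Psi^0)\le\sum_{k:\ \operatorname{osc}(X\beta_k)>B+1}\log N_{S_k}(C_0L)+C_0R\log(RL)+2t .
$$

No identifiability is assumed. By (3), each summand is at most $\lfloor|S_k|/2\rfloor\log n+O(\log L)$. For $R=1$, the number of species enters only through $\log L$.

For consistency, let $n\to\infty$, with the design, $s$, $R$ and the totals depending on $n$.

**(C)** The numbers $p,\bar K,B$ and the distinct vectors $\beta_k^0$ are fixed, and $\liminf s^{-1}\sum_j\pi^0_{a(j)k}>0$ for each $k$. The $x_i$ are uniformly bounded, and their empirical distribution converges to a law $\nu$ that gives no mass to any hyperplane. The functions $e^{x'\beta}$, $\beta\in\mathbb R^p$, are linearly independent on the support of $\nu$.

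The requirements on $\nu$ hold, for example, for linear and quadratic terms in bounded variables with a joint density.

**Theorem 2 (Selection consistency).** *Assume* (A)–(C), *and let*
$$
\Delta_n=\min_S\{(|S|+1)c_n-2\log N_S(C_0L)\}.
$$
*Suppose $RL+c_n=o(s)$ and $\Delta_n/\{R\log(RL)\}\to\infty$. Then for each $\epsilon_0>0$, with probability tending to one, every fit with $\mathrm{IC}(\Psi)\le\mathrm{IC}(\Psi^0)+\Delta_n/2$ has the true pattern and, after relabeling, satisfies $\max_k\|\beta_k-\beta_k^0\|<\epsilon_0$.*

Because it holds for all fits at once, Theorem 2 applies to data-dependent candidate lists. For example, suppose the patterns along MIXGL1 paths for $K\le\bar K$ are refitted by maximizing (2). If the true pattern is among them, the criterion selects it with probability tending to one.

With arbitrary intercepts there may be too many distinct totals for Theorem 2. Pooling the common species removes this difficulty.

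**Theorem 3 (Arbitrary intercepts).** *Let the data follow a SAM with any intercepts, and condition on the labels and totals. Use one stratum for each total up to $L\log L$ and one for all larger totals, and let $\pi^0_{ak}$ be the label frequencies. Assume* (B), (C) *and $L^2\log L=o(s)$. Then the conclusion of Theorem 2 holds with $c_n=L(\log L)^3$.*

### 3.2. Sharpness

Separable sets also give a lower bound, for every design.

**Theorem 4 (Lower bound).** *Let $R=K_0=1$ and $\beta_1^0=0$, and let the $A_j$ be independent and uniform over the $M=\binom nm$ sets of $m$ sites. Suppose $N$ of these sets can be cut off by half-spaces in the coordinates $S$. For fixed $J<\bar K$, let $\Lambda_J$ be the supremum of $\ell(\Psi)-\ell(\Psi^0)$ over fits that add $J$ archetypes supported in $S$.*

(a) *If $N\to\infty$ and $\log N=o(s)$, then $\Lambda_J\ge J\{(1-o_p(1))\log N-\log_+(M/s)\}$.*

(b) *If $N=M$ and $s>J$, then $\Lambda_J\ge J\{\log(M/s)-1\}$.*

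We say that a criterion *fails* if, with probability tending to one, some fit with a wrong pattern has a smaller value than every fit with the true pattern.

**Corollary 1 (Minimal penalty).** *Let $p,\bar K\ge2$, $r=\lfloor p/2\rfloor$, $c_*=2r/(2r+1)$ and $c_n=c\log n$.*

(a) *Assume* (A)–(C), *$RL=o(s)$ and $R\log(RL)=o(\log n)$. If $c>c_*$, and in particular if $c=1$, the conclusion of Theorem 2 holds.*

(b) *Let $x_i=(i/n,\dots,(i/n)^p)$, take the community of Theorem 4 with $m=r$, and let $\log n=o(s)$. Conditions* (A)–(C) *hold and $\kappa=n^{O(1)}$. The criterion fails if $c<c_*/2$. If $s=n^{o(1)}$ or $s\ge n^r$, it fails for every $c<c_*$.*

For $R=1$ and polynomial $\kappa$, part (a) covers all $s$ with $\log n\ll s\le\exp(n^{o(1)})$. Since $c_*\uparrow1$ as $p\to\infty$, no smaller multiple of $\log n$ is valid for every $p$.

## 4. Application to existing criteria

Theorem 2 justifies $c_n=\log s$ in some settings, for instance under the conditions of Corollary 1(a) when $s\ge n$. When sites greatly outnumber species, one species can defeat it.

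**Proposition 1 (Failure of $\log s$).** *Suppose the design contains a variable and its square, and some species occurs at a single site whose value of that variable is unique. Let $\Psi$ be any fit with $K<\bar K$ and $\operatorname{osc}(X\beta_k)\le B$ for all $k$. Adding one archetype with at most two nonzero coefficients can increase either* (1) *or* (2) *by at least $\log(n/s)-B-2$. Hence, if $n/s^{5/2}\to\infty$, then for large $n$ no such $\Psi$ minimizes a criterion with penalty $\log s$.*

For the likelihood (1), changing the penalty cannot restore consistency.

**Theorem 5 (No valid penalty for the joint likelihood).** *Let $\bar K\ge2$. There is a sequence of designs with $p=2$ and $\kappa=n^{O(1)}$, satisfying the design requirements of* (C), *with the following property. For any $s=s_n\to\infty$ and any sequence $c_n\ge0$, there is a SAM for which the criterion $-2\ell^{\rm joint}+c_n\dim$ fails along a subsequence. This SAM has $K_0\le2$, fixed coefficients and mixing proportions, and all intercepts equal to $\log(a/n)$ for a constant $a$.*

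The reason is that a species must use the same intercept in every component of (1). The likelihood therefore favors archetypes that predict equal totals. A completely uninformative covariate can equalize them, and so earn a gain proportional to $s$.

## 5. Discussion

Counting the independent units does not identify the penalty for a SAM. After conditioning, the leading source of overfitting is the number of small sets of sites that an archetype can isolate. The Clarkson–Shor exponent $\lfloor d/2\rfloor$ lies just below the BIC charge $(d+1)/2$, and this is why $\log n$ works.

The results have limits. Our constants are not explicit and $p$ is fixed, so we make no numerical claim about the Great Barrier Reef analysis of Hui, Warton and Foster (2015), where $p=26$. The exact threshold requires few strata. For arbitrary intercepts and polynomial $s$ and $\kappa$, a factor of order $(\log\log n)^3$ separates Theorem 3 from the lower bound. Finally, we have studied how a criterion ranks fits. Whether a particular penalized algorithm produces the true pattern as a candidate is a separate question.

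## Appendix: Proofs

In A.1–A.4, $c$ and $C$ denote positive constants depending only on $(p,\bar K,B)$. Every probability $f_m(A;\beta^0_k)$ is at least $f_*=2^{-n}e^{-Bn}$, so $\ell(\Psi)-\ell(\Psi^0)\le(B+1)e^L$. We may therefore assume that $L$ exceeds any given constant.

Put $\epsilon=e^{-3L}$ and $H=\lceil e^{5L}\rceil$. Let $V_S$ be the space of vectors $X\beta$ with $\beta$ supported in $S$, taken modulo constant vectors. On this space $\operatorname{osc}$ is a norm. Condition (A) gives
$$
\sum_jE\varphi_j(A_j)=\sum_j\sum_A\varphi_j(A)h_j^0(A) \tag{4}
$$
whenever $\varphi_j$ depends on $j$ only through $(a(j),m_j)$.

### A.1. Preliminaries

Let $T$ be a set of $m$ sites with the largest values of $\eta$, and let $i_m$ be the lowest of them. Then
$$
f_m(A;\eta)=e^{-\mathcal E(A)}/Z,\qquad \mathcal E(A)=\sum_{i\in A\triangle T}|\eta_i-\eta_{i_m}|,\qquad Z\ge1. \tag{5}
$$

**Lemma 1.** *The hyperplanes $\eta_i-\eta_{i'}=l/H$, for integers $|l|\le H^2$, cut $V_S$ into at most $e^{CL}$ closed regions. Each region contains a point with $\operatorname{osc}\le p\kappa H$. Any two points $\eta,\tilde\eta$ of a region satisfy*
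$$
f_m(A;\eta)\le(1+\epsilon)f_m(A;\tilde\eta)+\epsilon f_*\quad\text{for all }m,A .
$$

*Proof.* There are at most $3n^2H^2$ hyperplanes in dimension $d\le p$, which gives the count. Each region contains no line, so it has a vertex. At a vertex, $d$ linearly independent differences $\eta_i-\eta_{i'}$ are at most $H$ in absolute value. By Cramer's rule, every other difference is a combination of these with coefficients bounded by $\kappa$.

No difference has strictly opposite signs for $\eta$ and $\tilde\eta$. Ordering the sites by $\eta+\tilde\eta$, we may therefore use the same $T$ and $i_m$ in (5) for both. Corresponding terms $|\eta_i-\eta_{i_m}|$ either differ by at most $1/H$ or are both at least $H$. Thus $e^{-\mathcal E(A)}\le e^{n/H}e^{-\tilde{\mathcal E}(A)}+e^{-H}$, and symmetrically. It follows that
$$
f_m(A;\eta)\le e^{n/H}(e^{n/H}+2^ne^{-H})f_m(A;\tilde\eta)+e^{-H},
$$
which implies the claim because $n\le e^L$. ∎

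Given $\eta$ and $m$, choose an intercept so that the probabilities $\mu_i=\operatorname{expit}(\alpha+\eta_i)$ sum to $m$. Then $f_m(\cdot\,;\eta)$ is the law of independent Bernoulli$(\mu_i)$ variables conditioned to have sum $m$. A sum of independent Bernoulli variables with integer mean has its mode at the mean [Darroch (1964)]. Its variance is at most $m$, so by Chebyshev's inequality the conditioning event has probability at least $1/(7\sqrt m)$.

Let $\mu_i^0$ be the corresponding probabilities for $X\beta_k^0$, and write $\operatorname{aff}(f,g)=\sum_A\sqrt{f(A)g(A)}$. Comparison with the independent laws gives
$$
\operatorname{aff}\{f_m(\cdot\,;\eta),f_m(\cdot\,;\beta_k^0)\}\le7\sqrt m\,\exp\Big(-\tfrac12\sum_id_i\Big), \tag{6}
$$
where $d_i=(\sqrt{\mu_i}-\sqrt{\mu_i^0})^2+(\sqrt{1-\mu_i}-\sqrt{1-\mu_i^0})^2$.

By (B), $\operatorname{logit}\mu_i^0$ is within $B$ of $\operatorname{logit}(m/n)$. For $m\le n/2$ we thus have $cm/n\le\mu_i^0\le Cm/n$ and $1-\mu_i^0\ge c$. The derivative of $\arcsin\sqrt\mu$ with respect to $\operatorname{logit}\mu$ is $\sqrt{\mu(1-\mu)}/2$, so
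$$
d_i\ge c\,\frac mn\min\{1,(\operatorname{logit}\mu_i-\operatorname{logit}\mu_i^0)^2\}. \tag{7}
$$

### A.2. Covering the archetypes

Call $(i_1,\dots,i_b)$ a *top list* of $\eta$ if $\eta_{i_1}\ge\dots\ge\eta_{i_b}\ge\eta_i$ for all other sites $i$.

**Lemma 2.** *For $1\le b\le n$, the space $V_S$ is covered by at most $C(b+p)^{2p}N_S(b+p)$ cones. Each is generated by at most $p$ vectors that have a common top list of length $b$.*

*Proof.* Since $N_S$ increases with $S$, we may discard covariates until $\beta\mapsto X\beta$ is an isomorphism from $\mathbb R^d$ to $V_S$. The case $d=0$ is trivial.

First suppose the coordinates of the sites are algebraically independent. The vectors $\beta$ with a given top list form a pointed polyhedral cone. The differences $x_i-x_{i'}$ along any forest with $d$ edges are linearly independent. Hence, for $\beta\ne0$, at most $2(d-1)$ sites are involved in ties, and no value is shared by more than $d$ sites. Each ray therefore lies in at most $C$ of the cones, and in at most $C$ faces of each.

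An extreme ray of one of these cones is determined, up to sign, by $d-1$ ties within the set $\{i:x_i'\beta\ge x_{i_b}'\beta\}$. This set is cut off by a half-space and has at most $b+d$ sites. So there are at most $2(b+d)^{2d}N_S(b+d)$ extreme rays in all. Barycentric subdivision splits each cone into simplicial cones, one for each maximal chain of faces. At most $C$ chains start at each ray, which proves the claim in this case.

For a general design, take a sequence of such designs converging to it. By Definition 2, their half-space counts are eventually at most $N_S(b+d)$. Pass to a subsequence along which the number of simplicial cones and their top lists are constant, and their unit generators $\theta_r$ converge. The limiting generators retain these top lists.

Along a further subsequence, any given $\beta$ equals $\sum_rt_r\theta_r$, with $t_r\ge0$, in the cone with a fixed index. The generators share a highest site, so
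$$
t_r\operatorname{osc}(X\theta_r)\le\operatorname{osc}(X\beta). \tag{8}
$$
The numbers $\operatorname{osc}(X\theta_r)$ stay bounded away from zero. Thus the $t_r$ are bounded, and $\beta$ lies in the limiting cone. ∎

Let $\mathcal N_S$ contain one point with $\operatorname{osc}\le p\kappa H$ from each region of Lemma 1. For a constant $C_1$ chosen in A.4, call $\eta$ *$m$-relevant* if the affinity in (6) exceeds $e^{-C_1L}$ for some $k\le K_0$.

**Lemma 3.** *The set $\mathcal N_S$ can be covered by $L^CN_S(CL)$ subsets, called cells, and its points with $\operatorname{osc}\le B+2$ by $L^C$ cells, with the following property. If $m\le n/2$ and a cell $Q$ contains an $m$-relevant point, there are polynomials $P_{Q,m}(\cdot,A)$ on $V_S$, of degree at most $D=\lceil5L\rceil$, such that*
$$
f_m(A;\eta)\le P_{Q,m}(\eta,A),\qquad\sum_AP_{Q,m}(\eta,A)\le1+\epsilon\qquad(\eta\in Q).
$$

*Proof. Step 1: Construction.* Put $\gamma=L^{-3}$ and $b=\min(n,\lceil C_2L\rceil)$, with $C_2$ chosen in Step 3. Assign each point of $\mathcal N_S$ to a cone of Lemma 2, and write it as $\sum_rt_rv_r$ with generators scaled to $\operatorname{osc}(v_r)=1$. By (8), $t_r\le p\kappa H$.

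Divide this range into $[0,\gamma]$ and at most $CL/\gamma$ intervals whose endpoints have ratio $1+\gamma$. Group the points by their cone and by the intervals containing their $t_r$. For fixed $i$ and $l\le b$, the differences $v_{r,i}-v_{r,i_l}$ have the same weak sign for all $r$. Therefore, in any group $Q$,
$$
|w_i-w_{i_l}|\le\gamma(p+|\eta_i-\eta_{i_l}|)\qquad(\eta\in Q,\ w\in Q-Q,\ l\le b). \tag{9}
$$
Fix $\eta^\circ\in Q$ and let $I=\{i:|\eta^\circ_i-\eta^\circ_{i_b}|\le10L\}$. By (9), every $\eta\in Q$ satisfies
$$
|\eta_i-\eta_{i_b}|\le11L\quad(i\in I),\qquad|\eta_i-\eta_{i_b}|\ge9L\quad(i\notin I). \tag{10}
$$
For the points with $\operatorname{osc}\le B+2$, use instead $(C/\gamma)^p$ groups of $\operatorname{osc}$-diameter at most $\gamma$, and let $I$ contain all sites. Then (9) and (10) hold with any top list of $\eta$.

For each group, define
$$
\|w\|_I^2=\min_{t\in\mathbb R}\frac1n\sum_{i\in I}(w_i-t)^2,\qquad\rho(\eta)=\max\Big\{n^{-1/2},\min_k\|\eta-X\beta_k^0\|_I\Big\}\le12L .
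$$
Split the group according to the minimizing $k$ and the dyadic interval $[2^a,2^{a+1})$ containing $\rho$. This gives at most $CL$ pieces. Each has diameter at most $2^{a+2}$ in a seminormed space of dimension at most $p$, so it splits into $(C/\gamma)^p$ parts of diameter at most $\gamma2^a$. These parts are the cells. Their number is as claimed, and they satisfy (9), (10) and
$$
\|w\|_I\le\gamma\rho(\eta)\qquad(\eta\in Q,\ w\in Q-Q). \tag{11}
$$

Let $\eta^*\in Q$ be $m$-relevant, and let $E_*$ denote expectation under $f_m(\cdot\,;\eta^*)$. Steps 2 and 3 find a vector $\mu$ with sum $m$ such that
$$
E_*\exp\{2p\,|w'(1_A-\mu)|\}\le3/2\qquad(w\in Q-Q). \tag{12}
$$

*Step 2: Totals $m\le b$.* Take $\mu=1_T$, with $T=\{i_1,\dots,i_m\}$. By (9), $|w'(1_A-1_T)|\le\gamma\{2mp+\mathcal E(A)\}$. By (5), $E_*e^{\mathcal E(A)}\le n^m$. Hence $E_*\exp\{L^3|w'(1_A-\mu)|\}\le e^{CL^2}$, and Jensen's inequality bounds the left side of (12) by $e^{C/L}$.

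*Step 3: Totals $m>b$.* Take $\mu$ to be the independent probabilities associated with $\eta^*$ in A.1. Relevance and (6) give $\sum_id_i\le C_3L$ for some $k$, where $C_3$ does not depend on $C_2$.

Since $m\le b-1+n\mu_{i_b}$, we have $\mu_{i_b}\ge1/n$. If $\mu_{i_b}$ were within a sufficiently small constant of one, each of the top $b$ sites would have $d_i\ge c$, because $1-\mu_i^0$ is bounded below. Choose $C_2$ large enough to exclude this. Then $|\operatorname{logit}\mu_{i_b}|\le L$.

On $I$, the difference of logits in (7) is now at most $CL$ by (10). Summing (7) over $I$ gives
$$
m\rho(\eta^*)^2\le CL^3. \tag{13}
$$

Center $w$ to have mean zero on $I$. Put $y=\pm L^2w/24$ and $u_i=|\eta^*_i-\eta^*_{i_b}|$. By (9) and (10), $|y_i|\le1$ on $I$ and $|y_i|\le u_i/9$ off $I$.

The logarithmic moment generating function of a centered Bernoulli$(\mu_i)$ variable at $y_i$ is at most $\mu_i(e^{y_i}-1-y_i)$. On $I$ this is at most $\mu_iy_i^2$. Off $I$, interchanging presence and absence if necessary, the function is at most
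$$
\min(\mu_i,1-\mu_i)e^{|y_i|}\le e^{L-8u_i/9}\le e^{-7L}.
$$
Since $\mu_i\le2\mu_i^0+2d_i$, (11) and (13) give
$$
\sum_{i\in I}\mu_iy_i^2\le CmL^4\gamma^2\rho(\eta^*)^2+2\sum_id_i\le CL .
$$
Conditioning on the total costs a factor of at most $7\sqrt n$. Thus $E_*\exp\{L^2|w'(1_A-\mu)|/24\}\le e^{CL}$, and Jensen's inequality again gives (12).

*Step 4: Polynomials.* Among bases of the span of $Q-Q$ drawn from $Q-Q$, choose $w_1,\dots,w_d$ with the largest absolute determinant. Every $w\in Q-Q$ has coordinates in $[-1,1]$ in this basis. Hence
$$
|w'(1_A-\mu)|\le U(A):=\sum_r|w_r'(1_A-\mu)|,
$$
and $E_*e^{2U}\le3/2$ by (12) and convexity. For $\eta\in Q$ and $w=\eta-\eta^*$, consider
$$
z\longmapsto f_m(A;\eta^*)\,\frac{e^{zw'(1_A-\mu)}}{E_*e^{zw'(1_{A'}-\mu)}},
$$
where $A'$ is the variable of integration. At $z=1$ this equals $f_m(A;\eta)$. For complex $|z|\le2$ the denominator is within $1/2$ of one. The function is therefore analytic there, and bounded by $2f_m(A;\eta^*)e^{2U(A)}$.

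Its $l$th Taylor coefficient is a homogeneous polynomial of degree $l$ in $w$. By Cauchy's estimate, truncation at degree $D$ has error at most $2^{1-D}f_m(A;\eta^*)e^{2U(A)}$ at $z=1$. Define $P_{Q,m}$ as the truncation plus this error bound. It dominates $f_m(A;\eta)$, and its sum over $A$ is at most $1+6\cdot2^{-D}\le1+\epsilon$. ∎

### A.3. Polynomial likelihood ratios

The next bound does not depend on $s$.

**Lemma 4.** *Let $\mathcal V$ be an $N$-dimensional space of polynomials of degree at most $D$ in $q$ variables, containing the constants, with $D,q\ge1$. Let $g_1,\dots,g_s$ be independent random elements of $\mathcal V$, each taking finitely many values. Suppose $g_j(u)\ge0$ and $\sum_jEg_j(u)\le s$ for all $u$ in a set $\mathcal U$. Then for $0<\delta\le1/2$ and an absolute constant $C$,*
$$
E\sup_{u\in\mathcal U}\prod_jg_j(u)^{(1-\delta)^2}\le(2qDN/\delta)^{Cq}.
$$

*Proof.* Write $g_j(u)-1=\xi_j(v(u))$, where $v(u)\in\mathbb R^N$ evaluates a basis of $\mathcal V$ and $\xi_j$ is a random linear functional. Let $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise. Define the even convex function
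$$
\Phi(v)=\sum_jE\psi(\xi_j(v))+\Big|\sum_jE\xi_j(v)\Big| .
$$
Factor out the subspace on which all $\xi_j$ vanish almost surely. Then $\{\Phi\le1\}$ is the unit ball of a norm, and $\|v\|\le\max\{1,\Phi(v)\}$. Choose a basis $(e_a)$ of maximal absolute determinant in this ball. The coordinates in this basis satisfy $|v_a|\le\|v\|$. By convexity, $F_j=N^{-1}\sum_a|\xi_j(e_a)|$ satisfies
$$
\sum_jE\psi(F_j)\le1. \tag{14}
$$

Group the points of $\mathcal U$ by $r=\lfloor\Phi(v(u))\rfloor$ and by the signs of the polynomials $v_a(u)-l\delta/N^2$, for integers $|l|\le(r+1)N^2/\delta$. A list of $M$ polynomials of degree at most $D$ in $q$ variables has at most $(8eDM)^q$ sign vectors [Warren (1968), Goldberg and Jerrum (1995)]. So there are at most $\{CDN^3(r+1)/\delta\}^q$ groups for each $r$. Within a group, each coordinate varies by at most $\delta/N^2$.

Fix a group and a member $u_0$. Put $\xi_j=\xi_j(v(u_0))$ and
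$$
G_j=1+(1-\delta)\xi_j+\delta F_j1\{F_j>1\}\ge\delta .
$$
For $u$ in the group,
$$
g_j(u)^{1-\delta}\le\delta+(1-\delta)g_j(u)\le G_j+(1-\delta)\,\xi_j\big(v(u)-v(u_0)\big)1\{F_j\le1\}.
$$
Using $1+x\le e^x$ and expanding in the basis gives
$$
\prod_jg_j(u)^{1-\delta}\le\max_{a,\pm}\prod_jG_je^{\zeta_j/G_j},\qquad\zeta_j=\pm\frac\delta N\xi_j(e_a)1\{F_j\le1\}.
$$

Fix $a$ and the sign. Since $|\zeta_j|\le\delta F_j1\{F_j\le1\}\le G_j$, we have $G_je^{\zeta_j/G_j}\le1+y_j$, where
$$
y_j=(1-\delta)\xi_j+\omega_j,\qquad\omega_j=\delta F_j1\{F_j>1\}+\zeta_j+\zeta_j^2/\delta .
$$
Here $|\omega_j|\le F_j$. By (14) and $\Phi(e_a)\le1$,
$$
\sum_jE\omega_j\le\delta+(\delta/N)(1+N)+\delta\le2 .
$$
Convexity and $\psi(2x)\le4\psi(x)$ give $\psi(y_j)\ge\psi(\xi_j)/8-\psi(F_j)$. We also have
$$
(1+y)^{1-\delta}\le1+(1-\delta)y-\delta\psi(y)/12\qquad(y\ge-1),
$$
because $1+(1-\delta)y-(1+y)^{1-\delta}$ is convex, vanishes with its derivative at zero, and has second derivative at least $\delta/6$ on $(-1,1]$. Independence and $\sum_jE\xi_j\le0$ now yield
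$$
E\prod_j(1+y_j)^{1-\delta}\le\exp\{3-\delta\Phi(v(u_0))/96\}\le e^{3-\delta r/96}.
$$
Sum over the at most $2N$ choices of $a$ and sign, over the groups, and over $r\ge0$. ∎

### A.4. Proof of Theorem 1

If $\eta$ is not $m_j$-relevant, its affinity with $h_j^0$ is at most $K_0e^{-C_1L}$. Apply Markov's inequality to the square root of the likelihood ratio, and use (4) and Lemma 1. Outside an event of probability at most $se^{CL}\epsilon^{-1/2}e^{-C_1L}$,
$$
f_{m_j}(A_j;\eta)\le\epsilon h_j^0(A_j)
$$
for all $j$, all $S$, and all $\eta\in\mathcal N_S$ that are not $m_j$-relevant. Choose $C_1$ to make that probability at most $e^{-L}$. Set $P_{Q,m}=0$ when $Q$ has no $m$-relevant point.

Given $\Psi$, replace $X\beta_k$ by the point $\eta_k\in\mathcal N_{S_k}$ of its region, and choose a cell $Q_k$ containing $\eta_k$. If $\operatorname{osc}(X\beta_k)\le B+1$, then $\operatorname{osc}(\eta_k)\le B+2$, and we use the smaller family of cells. Outside the exceptional event, Lemmas 1 and 3 give
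$$
\frac{h_j(A_j;\Psi)}{h_j^0(A_j)}\le(1+\epsilon)(1+3\epsilon)g_j,\qquad g_j=\frac{2\epsilon+\sum_k\pi_{a(j)k}P_{Q_k,m_j}(\eta_k,A_j)/h_j^0(A_j)}{1+3\epsilon}.
$$
Hence $\ell(\Psi)-\ell(\Psi^0)\le1+\sum_j\log g_j$.

For fixed cells, $g_j$ is a polynomial of degree at most $D+1$ in the $\eta_k$ and the mixing proportions. There are at most $\bar K(p+R)$ variables, and the $g_j$ lie in a space of dimension at most $1+\bar KR(D+1)^p$. At admissible values they are nonnegative, and $\sum_jEg_j\le s$ by (4). With $\delta=1/L$, the bound in Lemma 4 is at most $\exp\{CR\log(RL)\}$.

There are at most $C$ choices of $K$, the supports, and the set $\mathcal F$ of indices with $\operatorname{osc}(X\beta_k)>B+1$. Each allows at most $L^C\prod_{k\in\mathcal F}N_{S_k}(CL)$ tuples of cells. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ every fit satisfies
$$
(1-1/L)^2\sum_j\log g_j\le\sum_{k\in\mathcal F}\log N_{S_k}(CL)+CR\log(RL)+t .
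$$
The first sum on the right is at most $CL$ by (3). Division by $(1-1/L)^2$ therefore adds at most $C$ to it, and at most doubles the other terms. ∎

### A.5. Proofs of Theorems 2 and 3

Constants may now depend on $\epsilon_0$ and on the quantities in (C). Let $\mathcal B_k$ be the open ball of radius $\epsilon_0$ about $\beta_k^0$. We may take $\epsilon_0$ so small that these balls are disjoint and $\operatorname{osc}(X\beta)\le B+1$ on them. A fit *misses* $\mathcal B_k$ if none of its coefficient vectors lies there.

Since $\nu$ gives no mass to hyperplanes, compactness gives a positive width such that, for large $n$, every slab of that width holds at most half the sites. By (6) and (7),
$$
\operatorname{aff}\{f_m(\cdot\,;\beta),f_m(\cdot\,;\beta_k^0)\}\le7\sqrt m\,e^{-cm}\qquad(\beta\notin\mathcal B_k,\ m\le n/2). \tag{15}
$$

**Lemma 5.** *Assume* (A)–(C) *and $RL=o(s)$, with the condition on mixing proportions required only for the index $k$. With probability tending to one, every fit that misses $\mathcal B_k$ has $\ell(\Psi)\le\ell(\Psi^0)-cs$.*

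*Proof.* For some $c_0>0$, at least $c_0s$ species have $\pi^0_{a(j)k}\ge c_0$. We claim that for these species and large $n$, $\operatorname{aff}\{h_j(\cdot\,;\Psi),h_j^0\}\le1-c$ uniformly over fits that miss $\mathcal B_k$.

Otherwise, there is a sequence along which the two laws approach each other in total variation. Pass to a subsequence on which $K$ is constant and all mixing proportions converge. We may also assume that each fitted coefficient vector converges or escapes to infinity in a limiting direction, and that the total $m$ is constant or tends to infinity. If $m\to\infty$, then (15) makes $f_m(\cdot\,;\beta_k^0)$ asymptotically singular to the fitted mixture. This is a contradiction, since its true weight is at least $c_0$.

If $m$ is constant, consider the covariate vector at a uniformly chosen occupied site. Under a component converging to $\beta$, its law converges to the law proportional to $e^{x'\beta}\nu(dx)$.

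Now suppose $\|\beta\|\to\infty$ in direction $e$, and let $t_0$ be the essential supremum of $e'x$ under $\nu$. For $t>0$, call a site *high* if $x_i'\beta/\|\beta\|>t_0-t$ and *low* if $x_i'\beta/\|\beta\|<t_0-2t$. For large $n$, at least $c_tn$ sites are high, where $c_t>0$. Exchanging an occupied low site for an unoccupied high site multiplies the probability of $A$ by at least $e^{t\|\beta\|}$, and each resulting set arises in at most $mn$ ways. So the probability that some low site is occupied is at most
$$
\frac{mn}{c_tn-m}\,e^{-t\|\beta\|}\to0 .
$$
Every limiting law of such a component is thus supported on the $\nu$-null set $\{e'x\ge t_0\}$.

The true limiting law is absolutely continuous with respect to $\nu$, so escaping components have limiting weight zero. What remains is a linear relation among the functions $e^{x'\beta}$ in which $e^{x'\beta_k^0}$ has a nonzero coefficient. This contradicts (C) and proves the claim.

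In each region of Lemma 1 for the full set of covariates, choose a representative with $\beta\notin\mathcal B_k$, if there is one. Round mixing proportions up to multiples of $\epsilon$ and renormalize. This gives at most $e^{CRL}$ fits $\tilde\Psi$ that miss $\mathcal B_k$. For each $\Psi$ missing $\mathcal B_k$, one of them satisfies
$$
h_j(\cdot\,;\Psi)\le\tilde h_j:=(1+C\epsilon)h_j(\cdot\,;\tilde\Psi)+\epsilon h_j^0\quad\text{for all }j .
$$
By independence, $x\le e^{x-1}$, (4) and the claim,
$$
E\prod_j\{\tilde h_j(A_j)/h_j^0(A_j)\}^{1/2}\le e^{C-cs}.
$$
Markov's inequality and a union bound complete the proof. ∎

*Proof of Theorem 2.* We have $\Delta_n\le c_n=o(s)$, so a fit with $\mathrm{IC}(\Psi)\le\mathrm{IC}(\Psi^0)+\Delta_n/2$ has $\ell(\Psi)\ge\ell(\Psi^0)-o(s)$. By Lemma 5, with probability tending to one every such fit has an archetype in each $\mathcal B_k$. Select one from each ball. For small $\epsilon_0$, their supports contain the true supports. They contribute nothing to the sum in Theorem 1.

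Each spurious coefficient in a selected archetype costs $c_n\ge\Delta_n$. Each further archetype, with support $S$, costs $(|S|+1)c_n$. This exceeds twice its contribution to the sum in Theorem 1 by at least $\Delta_n$. Taking $t=\log L$, a wrong pattern would give
$$
\mathrm{IC}(\Psi)-\mathrm{IC}(\Psi^0)\ge\Delta_n-CR\log(RL)>\Delta_n/2,
$$
a contradiction. ∎

*Proof of Theorem 3.* Call species with $m_j>L\log L$ *pooled*. Apply (15) and Markov's inequality to representatives chosen outside $\mathcal B_{z_j}$, and then Lemma 1. With probability tending to one,
$$
f_{m_j}(A_j;\beta)\le3\epsilon f_{m_j}(A_j;\beta^0_{z_j})\quad\text{for all pooled }j\text{ and all }\beta\notin\mathcal B_{z_j}.
$$

For the analysis only, split the pooled stratum by the true labels. The refined stratification satisfies (A) and has $O(L\log L)$ strata. Let $\Lambda$ be its log-likelihood ratio against the truth. Theorem 1, with $2\bar K$ in place of $\bar K$, gives $\sup\Lambda\le CL(\log L)^2=o(c_n)$ with probability tending to one.

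Given $\Psi$, let $G_k$ be $3\epsilon$ plus the pooled weight of its archetypes in $\mathcal B_k$. Form a refined fit $\tilde\Psi$ by appending the true archetypes. In the unpooled strata, keep the weights of $\Psi$. In the pooled stratum with label $k$, keep the weights inside $\mathcal B_k$, give $\beta_k^0$ weight $3\epsilon$, and divide by $G_k$.

Suppose $s_k$ of the $s_+$ pooled species have label $k$. For these species $h_j^0\ge(s_k/s_+)f_{m_j}(\cdot\,;\beta_k^0)$, so
$$
\ell(\Psi)-\ell(\Psi^0)\le\Lambda(\tilde\Psi)+\sum_{k:s_k>0}s_k\log(G_ks_+/s_k). \tag{16}
$$
By $\log x\le x-1$, the last sum is at most $3K_0\epsilon s\le1$. Hence $\ell(\Psi)-\ell(\Psi^0)\le o(c_n)$ uniformly. The same argument bounds the contribution of the pooled species alone.

Suppose $\Psi$ misses $\mathcal B_k$. If $s_k>0$, then $G_ks_+/s_k\le3\epsilon s\le e^{-2}$, so the last sum in (16) is at most $1-s_k$. If at least half the species with label $k$ are pooled, this gives a loss of order $s$. Otherwise Lemma 5, applied to the unpooled species, gives such a loss.

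Thus every fit meeting the criterion bound has an archetype in each $\mathcal B_k$. Any additional parameter costs $c_n$ against a total gain of $o(c_n)$, and $\Delta_n\sim c_n$ by (3). ∎

### A.6. Proofs of Theorem 4, Corollary 1 and Proposition 1

*Proof of Theorem 4.* If a half-space with inward normal $\beta$ cuts off $A$, then $f_m(A;t\beta)\to1$ as $t\to\infty$. We may therefore use point masses at such sets as components. For (b), put weight $1/s$ on each of $A_1,\dots,A_J$. The log-likelihood ratio is at least $J\log(M/s)+(s-J)\log(1-J/s)$, and the last term is at least $-J$.

For (a), let $\lambda=s/M$ and $\mathcal I(y)=s\operatorname{kl}(y/s,1/M)$, where $\operatorname{kl}$ is the Bernoulli Kullback–Leibler divergence. Fix $\tau\in(0,1)$, and let $y^*\ge\lambda$ solve $\mathcal I(y^*)=(1-\tau)\log N$. Since $\mathcal I(y)\ge y$ for $y\ge e^2\lambda$, we have $y^*\le e^2\lambda+\log N=o(s)$. Hence
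$$
\mathcal I'(y^*)\le\log_+(M/s)+\log\log N+O(1).
$$
Put $y=\lfloor y^*\rfloor$. If $y<\lambda$, convexity gives $(1-\tau)\log N\le\mathcal I'(y^*)$, and the bound $\Lambda_J\ge0$ suffices. Otherwise, $\mathcal I(y)\ge(1-\tau)\log N-\mathcal I'(y^*)$.

The number $Y_A$ of species occupying exactly $A$ is binomial. For integers $\lambda\le y<s$, Zubkov and Serov (2013) show that $P(Y_A\ge y)$ is at least the standard normal upper tail at $\sqrt{2\mathcal I(y)}$. For large $N$ this is at least $N^{-1+\tau/2}$. The events $\{Y_A\ge y\}$ are pairwise negatively correlated [Joag-Dev and Proschan (1983)]. By Chebyshev's inequality, at least $J$ separable sets have $Y_A\ge y$ with probability tending to one.

Mix the uniform law with point masses so that each of these $J$ sets has probability $y/s$. The log-likelihood ratio is at least $s\operatorname{kl}(Jy/s,J/M)$. This is at least $J\mathcal I(y)$, by joint convexity and $\operatorname{kl}(0,0)=0$. Finally let $\tau\downarrow0$. ∎

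*Proof of Corollary 1.* By (3),
$$
\Delta_n\ge\min_{d\le p}\{(d+1)c-2\lfloor d/2\rfloor\}\log n-O(\log L).
$$
The minimum is positive when $c>c_*$, so Theorem 2 gives (a).

In (b), the polynomial $-\prod_{i\in A}(z-i/n)^2$ separates any set $A$ of $r$ sites using $2r$ covariates. Thus $N=M$ and $\log M=r\log n+O(1)$. Theorem 4 gives $\Lambda_1\ge(r-o_p(1))\log n$ if $s=n^{o(1)}$ or $s\ge n^r$. For any $s$ with $\log n=o(s)$, the larger of its two bounds is at least $(r/2-o_p(1))\log n$. Compare $2\Lambda_1$ with the added penalty, which is at most $(2r+1)c\log n$. ∎

*Proof of Proposition 1.* Let $z$ be the variable and $z_0$ its value at the occupied site. Add an archetype with weight $1/s$ and linear predictor $-t(z-z_0)^2$, up to a constant. In (1), use the intercept that gives this species log-odds $\sqrt t$ at that site.

The likelihood of the species was at most $e^B/n$. As $t\to\infty$ it becomes at least $(1-o(1))/s$. The other species lose at most $-(s-1)\log(1-1/s)\le1$ in total. The penalty increases by at most $3\log s$, which is less than twice the gain when $n/s^{5/2}$ is large. ∎

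### A.7. Proof of Theorem 5

Let $n$ run through the squares, and place the sites at the midpoints $(u,v)$ of a regular grid on $[0,1]^2$. The covariates are
$$
x_1=2u-1,\qquad x_2=1-(q+1)v^q,
$$
where the integer $q$ is fixed below. Both have mean zero under the limiting law $\nu$, which has a density on a rectangle. Put $Z(\beta)=\int e^{x'\beta}d\nu$, and abbreviate $Z((\theta,0))$ to $Z(\theta)$. We measure log-likelihoods relative to the single archetype $\beta=0$.

*Step 1: The limiting criterion.* With intercepts $\log(a/n)$, the occupied set of a species with label $k$ converges to a Poisson process with intensity $ae^{x'\beta_k^0}\nu(dx)$. Its total $m$ has all exponential moments bounded uniformly in $n$. Species with $m=0$ contribute zero. For $m\ge1$, writing $e^\alpha=\lambda/n$, the contribution at a fixed fit converges in distribution to
$$
\xi(\Psi)=\log\sup_{\lambda>0}\sum_k\pi_k\,\phi_m\{\lambda Z(\beta_k)\}\prod_{i\in A}\frac{e^{x_i'\beta_k}}{Z(\beta_k)},\qquad\phi_m(y)=(y/m)^me^{m-y}.
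$$
Here $\phi_m\le1$, with equality only at $y=m$. Let $\mathcal M(\Psi)=E\xi(\Psi)$, and define $\mathcal M^*\ge\mathcal M$ by replacing $\phi_m$ with one.

If every linear predictor changes by at most $t$, lowering the intercept by $t$ shows that a contribution changes by at most $2mt$. On bounded sets of fits, the contributions are therefore bounded by $Cm$ and Lipschitz with constant $Ce^{Cm}$. Chebyshev's inequality on a finite net shows that their average converges to $\mathcal M$ in probability, uniformly on such sets.

*Step 2: Large coefficients.* Consider mixtures of $0$ and $(\theta,0)$, with any weights. A species' maximized likelihood is at most the larger of its two single-archetype maxima, and the null maximum is at least $\{m/(en)\}^m$.

Put $\omega=1-\max_{i\in A}|x_{i1}|$. At least $n\omega/2$ sites have a linear predictor at least as large as that of every occupied site. Counting their subsets gives $f_m(A;(\theta,0))\le\{2m/(n\omega)\}^m$. The contribution is thus at most $m\log(2e/\omega)$, which has uniformly bounded second moment.

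If $\omega\ge\delta$ and $m\le\sqrt n$, use instead the sites within $\delta/2$ of the favored end of the range of $x_1$. For large $n$, this bounds the likelihood ratio of $(\theta,0)$ by $(Ce^{-|\theta|\delta/2}/\delta)^m$, which is at most one for large $|\theta|$. The remaining species have arbitrarily small probability when $\delta$ is small and $n$ is large. So for each $\tau>0$ there is a $\Theta$ such that, with probability tending to one, all these mixtures with $|\theta|\ge\Theta$ have average contribution at most $\tau$.

*Step 3: Penalties with $\liminf c_n/s=0$.* Take true archetypes $(0,0)$ and $(1,0)$ with equal weights. For the single archetype $(\theta,0)$,
$$
\mathcal M=\mathcal M^*=\frac a2\int\{\theta x_1-\log Z(\theta)\}(1+e^{x_1})\,d\nu .
$$
This has a maximum $\mathcal M_1>0$ at some $\theta^*>0$ that does not depend on $a$. Moving weight from $\theta^*$ to $0$ changes $\mathcal M^*$ at an initial rate of at least
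$$
\tfrac12\exp[a\{Z(\theta^*)Z(-\theta^*)-1\}]-1 .
$$
Since $Z(\theta)>1$ for $\theta\ne0$, we can fix $a$ so that this is positive.

Take $\Theta\ge\theta^*$ from Step 2 with $\tau=\mathcal M_1$. Let $\mathcal K$ be the compact set of mixtures of $0$ and $(\theta,0)$ with $|\theta|\le\Theta$. A maximizer $\Psi^\dagger$ of $\mathcal M^*$ on $\mathcal K$ has $\mathcal M^*(\Psi^\dagger)>\mathcal M_1$. Its weights are therefore positive and $\theta^\dagger\ne0$.

If a fit in $\mathcal K$ has positive weights and $\theta\ne0$, its two factors $\phi_m$ cannot both equal one, so $\mathcal M<\mathcal M^*$. Every other fit in $\mathcal K$ has $\mathcal M\le\mathcal M_1$. By continuity,
$$
\mathcal M_1\le\max_{\mathcal K}\mathcal M<\mathcal M^*(\Psi^\dagger).
$$
None of these quantities depends on $q$.

Now replace the zero archetype of $\Psi^\dagger$ by $(0,\log Z(\theta^\dagger))$, and call the result $\Psi_q$. As $q\to\infty$, $x_2\to1$ almost surely, and $x_2\le1$. The normalizer of the new archetype therefore tends to $Z(\theta^\dagger)$, and its normalized density tends to one. Take $\lambda=m/Z(\theta^\dagger)$. Since $\xi(\Psi_q)\ge-C(1+m)$, Fatou's lemma gives $\liminf_q\mathcal M(\Psi_q)\ge\mathcal M^*(\Psi^\dagger)$.

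Fix $q$ with $\mathcal M(\Psi_q)>\max_{\mathcal K}\mathcal M$. By Steps 1 and 2, with probability tending to one the log-likelihood of $\Psi_q$ exceeds that of every fit with the true pattern by at least $cs$. It has one spurious coefficient, which costs $c_n=o(s)$ along a subsequence.

*Step 4: Larger penalties.* Otherwise, $c_n\ge4\tau s$ eventually, for some $\tau>0$. On the same design, take a single true archetype $(\theta_0,0)$. Over single archetypes $(\theta,0)$, the maximum of $\mathcal M$ is attained at $\theta_0$ and tends to zero with $\theta_0$. Fix $\theta_0\ne0$ so that this maximum is below $\tau$. By Steps 1 and 2, with probability tending to one every fit with the true pattern gains at most $\tau s$ over $\beta=0$. The criterion therefore prefers $\beta=0$. ∎

## References

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. Roy. Statist. Soc. Ser. B* **32** 283–301.

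Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4** 387–421.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **35** 1317–1321.

Dunstan, P. K., Foster, S. D. and Darnell, R. (2011). Model based grouping of species across environmental gradients. *Ecol. Model.* **222** 955–963.

Dunstan, P. K., Foster, S. D., Hui, F. K. C. and Warton, D. I. (2013). Finite mixture of regression modeling for high-dimensional count and biomass data in ecology. *J. Agric. Biol. Environ. Stat.* **18** 357–375.

Frick, H., Strobl, C. and Zeileis, A. (2015). Rasch mixture models for DIF detection: A comparison of old and new score specifications. *Educ. Psychol. Meas.* **75** 208–234.

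Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* **59** 1115–1128.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* **18** 131–148.

Hao, Y. and Kasahara, H. (2025). Estimating the number of components in panel data finite mixture regression models with an application to production function heterogeneity. arXiv:2506.09666.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **II** 807–810.

Hui, F. K. C., Warton, D. I. and Foster, S. D. (2015). Multi-species distribution modeling using penalized mixture of regressions. *Ann. Appl. Stat.* **9** 866–882.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11** 286–295.

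Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā Ser. A* **62** 49–66.

Khalili, A., Liu, P., Nguyen, H. and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

Nguyen, H. D. and Nguyen, T. (2025). Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124.

Rost, J. (1990). Rasch models in latent classes: An integration of two approaches to item analysis. *Appl. Psychol. Meas.* **14** 271–282.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.

Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* **57** 539–544.
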